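\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}

\title{Separating Rank from Accuracy in\\ Tensor Low Cycle Rank Approximation of Any Order}
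\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of order $d$ has cycle rank at most $k$ if its entries are traces of products of $d$ matrices of size $k\times k$, one for each index. For $d=3$, Deng, Gao and Song compute a $(1+\epsilon)$-approximation of cycle rank $k$ in input sparsity time plus $\exp(O(k^6/\epsilon))$. We show that the rank and the accuracy need not multiply in the exponent, at any order. For a tensor $A$ of order $d$ and side length $n$, our algorithm takes time
\begin{align*}
O(d\cdot\nnz(A))+n\poly(d,k,1/\epsilon)+\exp(\wt O(dk^4))+\exp(\poly(1/\epsilon)).
\end{align*}
For $d=3$ the exponential part is $\exp(\wt O(k^4+k^{10/3}/\epsilon^{2/3}))$. The output has cycle rank at most $k$, and no bound on the optimal factors is assumed. The main new tool is an algorithm for a small number of quadratic equations, in many variables, together with a spectral norm constraint.
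\end{abstract}

\section{Introduction}

Zhao, Panigrahi, Ge and Arora \cite{zpga23} related masked language models to the Inside-Outside algorithm for probabilistic context-free grammars. A step of that algorithm contracts three tensors, every two of which share an index. This pattern led Deng, Gao and Song \cite{dgs23} to study approximation by tensors of low cycle rank. The format is defined for any number of modes, and is also called a tensor ring \cite{zzx16}.

\begin{definition}[Tensor cycle rank]\label{def:cycle}
A tensor $B\in\R^{n_1\times\cdots\times n_d}$ has cycle rank at most $k$ if there are matrices $U^{(j)}_i\in\R^{k\times k}$, for $j\in[d]$ and $i\in[n_j]$, such that
\begin{align*}
B_{i_1,\dots,i_d}=\tr\big(U^{(1)}_{i_1}U^{(2)}_{i_2}\cdots U^{(d)}_{i_d}\big).
\end{align*}
The tensors $U^{(j)}\in\R^{n_j\times k\times k}$ are the factors of $B$. We write $\cC$ for the set of such $B$, with side lengths given by the context, and put $\OPT(A):=\inf_{B\in\cC}\|A-B\|_F^2$.
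\end{definition}

For $d=3$, the main theorem of \cite{dgs23} finds $B\in\cC$ with $\|A-B\|_F^2\le(1+\epsilon)\OPT(A)$ in time
\begin{align*}
O(\nnz(A))+n\poly(k,1/\epsilon)+\exp(O(k^6/\epsilon)).
\end{align*}
The polynomial optimized in that paper has only $O(k^4/\epsilon)$ unknowns, so $\exp(O(k^4/\epsilon))$ is the fair benchmark. At order $d$, the same method spends accuracy $\epsilon/d$ on each mode and creates about $d^2k^4/\epsilon$ unknowns. By comparison, decomposing a tensor that already lies in $\cC$ takes $dk^4$ unknowns. We ask whether approximating an arbitrary tensor has to cost a growing multiple of this number in the exponent.

\subsection{Our Result}

Up to logarithms, it does not. Below, $\wt O(f)$ means $f\cdot\poly(\log f)$.

\begin{theorem}[Cycle rank, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $d\ge3$, $k\ge1$, $\epsilon\in(0,1)$ and $A\in(\R^n)^{\otimes d}$. Define
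\begin{align}\label{eq:T}
\mathcal T:=dk^4+\min\Big\{\frac{k^4}{\epsilon^2},\ \frac{(dk^2)^{5/3}}{\epsilon^{2/3}}\Big\}.
\end{align}
A randomized algorithm computes the factors of $B\in\cC$ with $\|A-B\|_F^2\le(1+\epsilon)\OPT(A)$, whenever such a $B$ exists, in time
\begin{align*}
O(d\cdot\nnz(A))+n\poly(d,k,1/\epsilon)+\exp(\wt O(\mathcal T)).
\end{align*}
The last term is at most $\exp(\wt O(dk^4))+\exp(\wt O(\epsilon^{-14}))$. For $d=3$ it is at most $\exp(\wt O(k^4))+\exp(\wt O(\epsilon^{-4}))$.
\end{theorem}

The table compares exponents, with logarithmic factors omitted.
\begin{center}
\begin{tabular}{lll}
\hline
 & $d=3$ & general $d$\\
\hline
\cite{dgs23}, as stated & $k^6/\epsilon$ & not treated\\
unknowns in the method of \cite{swz19,dgs23} & $k^4/\epsilon$ & $d^2k^4/\epsilon$\\
Theorem~\ref{thm:informal} & $k^4+k^{10/3}/\epsilon^{2/3}$ & $\mathcal T$\\
Theorem~\ref{thm:informal}, separated form & $k^4+\epsilon^{-4}$ & $dk^4+\epsilon^{-14}$\\
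\hline
\end{tabular}
\end{center}
In particular, the exponent stays $\wt O(dk^4)$ for all $\epsilon\ge\min\{d/k,d^{-1/2}\}$. The hidden factor in the exponent is $\log^2(dk/\epsilon)$. Hence, for $d=3$, we improve on the benchmark $k^4/\epsilon$ once $1/\epsilon\gg\log^2k$. Like \cite{dgs23}, we count operations on real numbers and do not bound bit lengths. We do not claim that $\mathcal T$ is optimal.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:overview} outlines the proof. Section~\ref{sec:prel} states the results that we cite. Section~\ref{sec:reduce} shrinks the input. Section~\ref{sec:quad} develops the solver for quadratic equations, and Section~\ref{sec:small} applies it to the shrunken problem. Section~\ref{sec:main} proves the main theorem.

\section{Related Work}\label{sec:related}

\subsection{Numerical Linear Algebra}

\paragraph{Input sparsity algorithms.}
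Clarkson and Woodruff \cite{cw13} obtained input sparsity time for regression and matrix low rank approximation. Song, Woodruff and Zhong \cite{swz19} treated tensors by sketching one mode at a time and then calling a polynomial system solver. Their exponential term for third order tensors of classical rank $k$ is $\exp(O(k^2/\epsilon))$. Mahankali, Woodruff and Zhang \cite{mwz24} gave algorithms without such a solver for the Tucker and train formats, with exponent $\wt O(d^2k^2/\epsilon)$. For general networks they increase the rank. Our Lemma~\ref{lem:sketch} follows \cite{swz19,dgs23}.

\paragraph{Tensors of high order.}
Dynamic programming over discretized boundary matrices goes back to \cite{aai10,sc10}. Cedillo Vayson de Pradenne and Cotler \cite{cc26} combine it with a compression whose error does not depend on the order, to learn matrix product states and tree networks properly. Bernasconi and Malavolta \cite{bm26} use spectral compression and covers of reachable messages for additive approximation of multilinear optimization. Lemmas~\ref{lem:trunc} and~\ref{lem:dp} are versions of these ideas. Cycles need a further step, because $\cC$ is in general not closed \cite{lqy12}, so its factors cannot be normalized and discretized.

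\subsection{Nonconvex Optimization}

\paragraph{Few quadratic constraints.}
A fixed number of quadratic constraints can be handled in polynomial time \cite{bar93,gp05,bie16}. Our systems also contain a spectral norm constraint on a large matrix, which those results do not cover.

\paragraph{Covering nets.}
Brand\~ao and Harrow \cite{bh15} use matrix concentration to build small nets for multilinear optimization. Our guess $x^0$ in Lemma~\ref{lem:align} is in the same spirit. We sample it by the Gaussian shift argument from the proof of the dual Sudakov inequality \cite{lt91}.

\section{Technique Overview}\label{sec:overview}

Put $r=k^2$. After sketching, all side lengths are $\poly(d,k,1/\epsilon)$, and we scale $\OPT$ to be about $1$.

\paragraph{Guessing a small core.}
In each mode, call the top $O(m)$ singular directions of $A$ the head and the others the tail, where $m\ge r$. An optimal tensor uses at most $r$ tail directions per mode. It is therefore a core of side length $O(m)$, placed in the tails by isometries $X_1,\dots,X_d$. A polynomial system solver with $O(drm)$ unknowns lists approximations to the core, and this step absorbs all ill-conditioning. What remains is to maximize a bounded polynomial of degree $d$ over contractions $X_j$. For large $d$, dynamic programming does this within our budget.

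\paragraph{Reducing the degree to two.}
For large $k$, we cannot afford to enumerate even one $X_j$. We evaluate the polynomial by a bilinear recursion $L_j=\Phi_j(L_{j-1},I\oplus X_j)$. The head rows of $L_j$ are few enough to guess. In the part where all three indices lie in tails, $X_j$ can be replaced by a very noisy guess, provided that the noise is small in a certain spectral norm. This leaves $O(drm)$ quadratic equations and one spectral constraint.

\paragraph{Solving the quadratic system.}
We encode the spectral constraint by a smooth convex function and add a random linear term. At the optimum, the quadratic part of the Lagrangian has few negative eigenvalues of significant size, by the second order condition. It also has few eigenvalues near zero, since otherwise nothing could cancel the random term. After guessing the multipliers and these few coordinates, we are left with a strongly convex problem. Balancing the costs gives $m=\max\{r,(dr/\epsilon)^{2/3}\}$.

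\section{Preliminary}\label{sec:prel}

\subsection{Notations}

Throughout, $r:=k^2$, and $\poly$ without arguments means $\poly(d,k,1/\epsilon)$. We assume that $\epsilon$ is below a small absolute constant and prove bounds with $O(\epsilon)$ in place of $\epsilon$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A contraction is a matrix of norm at most $1$. The $i$-th largest singular value is $\sigma_i(\cdot)$, taken to be zero beyond the rank.

The flattening $A_{(j)}$ has its rows indexed by mode $j$. The flattening $A_{[j]}$ has its rows indexed by modes $1,\dots,j$. We call the sets $\{j\}$ and $\{1,\dots,j\}$ \emph{cuts}, and the ranks of these flattenings \emph{cut ranks}. The tensor $(K_1\otimes\cdots\otimes K_d)A$ is obtained by applying $K_j$ in mode $j$, for each $j$.

Arithmetic, comparisons and random samples have unit cost. Singular value decompositions and real roots of univariate polynomials are computed exactly at polynomial cost. Linear algebra on dense tensors of side length $\poly$ takes time $\poly^d=\exp(O(d\log(dk/\epsilon)))$.

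\subsection{Tensor Cycle Rank}

\begin{fact}\label{fac:cycle}
If $B\in\cC$, then $(\bigotimes_jK_j)B\in\cC$ for all matrices $K_j$, and all cut ranks of $B$ are at most $r$. The same statements hold for the closure $\ov\cC$.
\end{fact}
\begin{proof}
Apply $K_j$ to the first index of $U^{(j)}$. A cut crosses at most two summation indices of the trace, and each ranges over $[k]$. Both properties pass to limits.
\end{proof}

Consequently, the flattening of $A$ along any cut satisfies $\sum_{i>r}\sigma_i^2\le\OPT(A)$.

\subsection{Gaussian Transforms and CountSketch}

A CountSketch matrix has independent columns, each with one random sign in a uniformly random row.

\begin{fact}[See \cite{cw13,w14}]\label{fac:cs}
A CountSketch matrix $S$ with $s$ rows satisfies $\E[S^\top S]=I$. For fixed matrices $U$ and $V$,
\begin{align*}
\E\|U^\top(S^\top S-I)V\|_F^2\le(2/s)\|U\|_F^2\|V\|_F^2 .
\end{align*}
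\end{fact}

\begin{fact}\label{fac:gauss}
Let $g$ be a standard Gaussian vector, and let $\mathcal A,\mathcal B$ be measurable sets.
\begin{itemize}
\item[(a)] \cite{tro15} If $M_i$ are symmetric $n'\times n'$ matrices with $\sum_iM_i^2\preceq\sigma^2I$, then $\E\|\sum_ig_iM_i\|\le\sigma\sqrt{2\ln(2n')}$.
\item[(b)] \cite{lt91} If $\mathcal A=-\mathcal A$, then $\Pr[g\in x+\mathcal A]\ge e^{-\|x\|^2/2}\Pr[g\in\mathcal A]$ for every $x$.
\item[(c)] \cite{mau91} $\Pr[g\in\mathcal A]\cdot\Pr[g\in\mathcal B]\le\exp(-\dist(\mathcal A,\mathcal B)^2/4)$.
\end{itemize}
\end{fact}

\begin{fact}[Tensor restricted isometry \cite{rss17}]\label{fac:rip}
Let $\Psi:(\R^{n'})^{\otimes d}\to\R^t$ have independent $N(0,1/t)$ entries, for a suitable $t=\poly(d,n',r)$. With probability at least $0.99$, every tensor $Y$ with all cut ranks at most $2r$ satisfies $\|\Psi Y\|\ge\|Y\|_F/2$.
\end{fact}

\subsection{Polynomial System Solvers}

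\begin{fact}[\cite{bpr96}]\label{fac:bpr}
Given $s$ real polynomials of degree at most $e\ge2$ in $v$ variables, one can compute a point realizing each realizable vector of signs in $(se)^{O(v)}$ operations. By quantifier elimination, the infimum of one such polynomial can be computed in $e^{O(v)}$ operations.
\end{fact}

\section{Input Sparsity Reduction}\label{sec:reduce}

We first reduce the side lengths and then the cut ranks. We may assume $A\ne0$.

\begin{lemma}\label{lem:sketch}
In time $O(d\cdot\nnz(A))+n\cdot\poly+\poly^d$, one can compute matrices $Y_j\in\R^{n\times s_j}$ with orthonormal columns and $s_j\le\poly$, a tensor $C\in\R^{s_1\times\cdots\times s_d}$, and a number $\omega$. Put $Y=\bigotimes_jY_j$ and $E=A-YY^\top A$. With probability at least $0.99$:
\begin{itemize}
\item[(i)] $0\le\omega\le\OPT(A)$. If $\omega=0$, then $E=0$ and all $s_j\le r$.
\item[(ii)] $\|E\|_F^2+\OPT(Y^\top A)\le(1+O(\epsilon))\OPT(A)$.
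\item[(iii)] $\|C-Y^\top A\|_F\le\epsilon\|E\|_F$.
\end{itemize}
\end{lemma}

\begin{proof}
Take independent CountSketch matrices $S_j\in\R^{s\times n^{d-1}}$ and $T_j\in\R^{t\times n}$. We use $O(d)$ events below, each obtained from Fact~\ref{fac:cs} and Markov's inequality. They all hold with probability $0.99$ if first $s$ and then $t$ are chosen as sufficiently large polynomials. Let $Y_j$ be an orthonormal basis of the column space of $A_{(j)}S_j^\top$, and let
\begin{align*}
\omega:=\max_j\sigma_{r+1}(A_{(j)}S_j^\top)^2/\nnz(A).
\end{align*}

(i) Only the columns of $S_j$ that meet nonzero columns of $A_{(j)}$ matter. They form a matrix of squared norm at most $\nnz(A)$. Thus $\omega\le\max_j\sigma_{r+1}(A_{(j)})^2\le\OPT(A)$. We may assume that $S_j$ is injective on a fixed subspace of the row space of $A_{(j)}$ of dimension $\min\{r+1,\rank A_{(j)}\}$. Then $\omega=0$ forces $\rank A_{(j)}=\rank(A_{(j)}S_j^\top)\le r$ for every $j$, and so $E=0$.

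(ii) If $\OPT(A)=0$, this follows from (i). Otherwise fix $B^0\in\cC$ with squared error at most $(1+\epsilon)\OPT(A)$. Given $B^{j-1}$, let the columns of $V$ be an orthonormal basis of the row space of $B^{j-1}_{(j)}$. There are at most $r$ of them, and they are independent of $S_j$. Put $D=A_{(j)}(I-VV^\top)$ and $H=V^\top S_j^\top S_jV$. Since $DV=0$, we may assume
\begin{align*}
\|H-I\|\le1/2,\qquad\|DS_j^\top S_jV\|_F^2\le\frac{\epsilon}{4d}\|D\|_F^2.
\end{align*}
Define $B^j$ by $B^j_{(j)}=A_{(j)}S_j^\top S_jVH^{-1}V^\top$. It arises from $B^{j-1}$ by a linear map in mode $j$, and
\begin{align*}
\|A-B^j\|_F^2=\|D\|_F^2+\|DS_j^\top S_jVH^{-1}\|_F^2\le(1+\epsilon/d)\|A-B^{j-1}\|_F^2.
\end{align*}
The final tensor $B^d\in\cC$ lies in the range of $Y$, which proves (ii).

(iii) Put $J_j=Y_j^\top T_j^\top T_j$ and $H_j=J_jY_j$. We may assume $\|H_j-I\|\le1/(2d)$, so that $\|\bigotimes_jH_j^{-1}\|\le2$. Set $C=(\bigotimes_jH_j^{-1}J_j)A$. Then $C-Y^\top A=(\bigotimes_jH_j^{-1}J_j)E$. By Fact~\ref{fac:cs}, the matrix $\E[J_j^\top J_j]-Y_jY_j^\top$ lies between $0$ and $(2s/t)I$. Independence and $Y^\top E=0$ give
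\begin{align*}
\E\|(\textstyle\bigotimes_jJ_j)E\|_F^2\le((1+2s/t)^d-1)\|E\|_F^2,
\end{align*}
and Markov's inequality proves (iii).

For the running time, radix sort assigns names to all prefixes and suffixes of the nonzero positions in time $O(d(\nnz(A)+n))$. This identifies the nonzero columns of every $A_{(j)}$, and we generate only those columns of $S_j$. Each nonzero entry then costs $O(d)$ in total for the products $A_{(j)}S_j^\top$ and $(\bigotimes_jT_j)A$. The remaining work is $n\cdot\poly+\poly^d$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Given a tensor $C$ of side lengths $\poly$, one can compute in time $\poly^d$ a tensor $\wh C$ whose cut ranks are at most $R=O(r\epsilon^{-2}\log(d/\epsilon))$, such that for all $B\in\cC$,
\begin{align*}
\|C-\wh C\|_F^2+\|\wh C-B\|_F^2=(1\pm O(\epsilon))\|C-B\|_F^2.
\end{align*}
\end{lemma}

\begin{proof}
Process the singleton cuts first, and then the prefixes in increasing order. There are at most $2d$ steps. We construct orthogonal projections $I=P_0\succeq P_1\succeq\cdots$.

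At step $i$, each earlier cut is contained in the current one or disjoint from it. So $P_{i-1}$ factors as $P'\otimes P''$ across the current cut. Flatten $P_{i-1}C$ along this cut, and let $\tau(u)$ be the sum of its squared singular values after the first $ur$. Every $P_{i-1}B$ with $B\in\cC$ has rank at most $r$ across the cut, so $\tau(1)\le\OPT(C)$.

Let $H=\lceil\epsilon^{-2}\ln(2d/\epsilon^2)\rceil$. Choose $u\le H$ with $\tau(u)-\tau(u+1)\le\epsilon^2\tau(u)$. If there is none, choose $u=H+1$; then $\tau(u)\le(1-\epsilon^2)^H\tau(1)\le\epsilon^2\OPT(C)/(2d)$. In both cases,
\begin{align*}
e_i^2:=\tau(u)-\tau(u+1)\le\epsilon^2\big(\tau(u)+\OPT(C)/(2d)\big).
\end{align*}
Let $\Pi\preceq P'$ project onto the top $ur$ left singular vectors, omitting those with singular value zero. Put $P_i=\Pi\otimes P''$. Let $P$ be the last projection and $\wh C=PC$. The ranges are nested, so $\wh C$ has cut ranks at most $R=(H+1)r$.

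The projections $D_i=P_{i-1}-P_i$ are mutually orthogonal. Hence the chosen values $\tau(u)=\|D_iC\|_F^2$ sum to $c:=\|C-\wh C\|_F^2$. Since $D_i=(P'-\Pi)\otimes P''$, the tensor $D_iB$ has rank at most $r$ across cut $i$. This gives $|\langle D_iC,D_iB\rangle|\le e_i\|D_iB\|_F$. By Cauchy--Schwarz,
\begin{align*}
|\langle C-\wh C,B\rangle|\le\epsilon\sqrt{c+\OPT(C)}\,\|(I-P)B\|_F\le\epsilon\sqrt{c+\OPT(C)}\,\|\wh C-B\|_F.
\end{align*}
Also $\langle C-\wh C,\wh C\rangle=0$. Thus $\alpha=c+\|\wh C-B\|_F^2$ and $\beta=\|C-B\|_F^2$ satisfy $|\alpha-\beta|\le\epsilon(\alpha+\OPT(C))\le\epsilon(\alpha+\beta)$.
\end{proof}

\section{Quadratic Equations with a Spectral Constraint}\label{sec:quad}

This section does not involve tensors, and its notation is local. The number $D$ of variables enters the exponent only through logarithms.

\begin{theorem}\label{thm:quad}
Suppose that we are given the following.
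\begin{itemize}
\item A map $Q=(Q_1,\dots,Q_q):\R^D\to\R^q$ of polynomials of degree at most two, where $Q_1(x)=\|\cE^{-1}x\|^2$ for a positive definite matrix $\cE$. Put $\rho=\|\cE\|$ and $w=\|\cE\|_F$.
\item A map $M(x)=\sum_ix_iM_i$, where the $M_i$ are symmetric and $\sum_iM_i^2\preceq\sigma^2I$.
\item A point $x^0\in\R^D$ and numbers $\delta>0$ and $\xi\in(0,1]$.
\item A number $P\ge2$ that bounds $D$, $q$, the dimension of the $M_i$, the absolute values of the coefficients of $Q$, and $\|x^0\|,\rho^{\pm1},\sigma^{\pm1},\delta^{\pm1},\xi^{-1}$.
\end{itemize}
Define
\begin{align*}
\mu:=q+(\sigma\rho/\delta)^2+\sigma w/\delta.
\end{align*}
A randomized algorithm produces, in time $\exp(O(\mu\log^2P))$, a list with the following property. For each fixed $x^*$ with $Q_1(x^*)\le1$ and $\|M(x^*-x^0)\|\le\delta$, with probability at least $0.98$ the list contains a point $x$ such that
\begin{align*}
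\|Q(x)-Q(x^*)\|\le\xi\qquad\text{and}\qquad\|M(x-x^0)\|\le4\delta.
\end{align*}
\end{theorem}

\begin{proof}
\textbf{Step 1: a smooth spectral norm.}
Let $p=2\lceil\log_2(P+1)\rceil$, so that $(P+1)^{2/p}\le2$. Define
\begin{align*}
\phi(x):=\big(\delta^p+\tr(M(x-x^0)^p)\big)^{1/p}.
\end{align*}
This is the Schatten $p$-norm of $M(x-x^0)\oplus\delta$. It is smooth and convex, and
\begin{align}\label{eq:phi}
\phi(x)\ge\max\{\delta,\|M(x-x^0)\|\},\qquad\phi(x^*)\le2\delta,\qquad|\langle\nabla\phi(x),u\rangle|\le2\|M(u)\|.
\end{align}
Write $S=M(x-x^0)$. Differentiating twice and dropping a nonpositive term gives
\begin{align*}
\partial_i^2\phi\le\phi^{1-p}\sum_{e=0}^{p-2}\tr(S^eM_iS^{p-2-e}M_i)\le(p-1)\phi^{1-p}\tr(S^{p-2}M_i^2).
\end{align*}
The second inequality is the weighted AM--GM inequality in an eigenbasis of $S$. By H\"older's inequality, $\tr S^{p-2}\le2\phi^{p-2}$. Summing over $i$ yields
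\begin{align}\label{eq:trace}
\tr\nabla^2\phi(x)\le2p\sigma^2/\delta.
\end{align}

\textbf{Step 2: the algorithm.}
Choose a large absolute constant $c_1$, and then a large absolute constant $c_2$. Set
\begin{align*}
\kappa=\frac{30w}{\delta},\qquad\Lambda=\frac{800w}{\xi^2},\qquad\ell=\lceil c_2p\mu\rceil,\qquad\eta=\frac{2p\kappa\sigma^2}{\delta\ell},\qquad\nu=(P\ell)^{-c_1}.
\end{align*}
Let $\mathcal N$ be a grid that is a $\nu$-net of the ball of radius $\Lambda$ in $\R^q$. Then $\ln|\mathcal N|=O(c_1q\log(P\ell))\le\ell/200$. Draw $g\sim N(0,I_D)$. For $\lambda\in\R^q$, define $\Theta_\lambda$, $H_\lambda$ and $b_\lambda$ by
\begin{align*}
\Theta_\lambda(x):=\kappa\phi(x)+\langle g,x\rangle+\langle\lambda,Q(x)\rangle,\qquad\nabla_x\langle\lambda,Q(x)\rangle=H_\lambda x+b_\lambda.
\end{align*}
Let $W_\lambda$ be the span of the eigenvectors of $H_\lambda$ with eigenvalue at most $2\eta$.

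For each $\lambda\in\mathcal N$ with $\dim W_\lambda\le3\ell$, enumerate a $\nu$-net of the ball of radius $2\rho$ in $W_\lambda$. For each net point $z$, minimize $\Theta_\lambda$ over $z+W_\lambda^\perp$, and list a point within distance $\nu$ of the minimizer. On this affine space $\Theta_\lambda$ is $2\eta$-strongly convex. By \eqref{eq:trace}, its Hessian has norm $P^{O(1)}$. So $P^{O(1)}$ steps of gradient descent from $z$ suffice whenever the minimizer has norm at most $3\rho$, and we stop after that many steps. The total time is $P^{O(\ell)}=\exp(O(\mu\log^2P))$.

\textbf{Step 3: the point that we recover.}
With probability at least $0.99$ we have $\|\cE g\|\le10w$. Assume this, so that $|\langle g,x\rangle|\le10w\sqrt{Q_1(x)}$ for all $x$. Let $\wh x$ be a global minimizer of the coercive function
\begin{align*}
\kappa\phi(x)+\langle g,x\rangle+\frac\Lambda2\|Q(x)-Q(x^*)\|^2.
\end{align*}
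Put $e=\|Q(\wh x)-Q(x^*)\|$, so that $Q_1(\wh x)\le1+e$. Comparison with $x^*$ gives
\begin{align*}
\kappa\phi(\wh x)+400w\,e^2/\xi^2\le60w+10w+10w(1+e).
\end{align*}
It follows that
\begin{align}\label{eq:xhat}
e\le\xi/2,\qquad\phi(\wh x)\le3\delta,\qquad\|\wh x\|\le2\rho.
\end{align}
Let $\wh\lambda=\Lambda(Q(\wh x)-Q(x^*))$, and let $J$ be the Jacobian of $Q$ at $\wh x$. The optimality conditions are
\begin{align}\label{eq:kkt}
\nabla\Theta_{\wh\lambda}(\wh x)=0,\qquad\kappa\nabla^2\phi(\wh x)+H_{\wh\lambda}+\Lambda J^\top J\succeq0.
\end{align}
Choose $\lambda\in\mathcal N$ within distance $\nu$ of $\wh\lambda$. By the choice of $c_1$,
\begin{align}\label{eq:near}
\|H_\lambda-H_{\wh\lambda}\|\le\eta,\qquad\|\nabla\Theta_\lambda(\wh x)\|\le P^{O(1)}\nu\le\eta\rho.
\end{align}

\textbf{Step 4: few eigenvalues are below $-2\eta$.}
By \eqref{eq:trace}, the positive semidefinite matrix $\kappa\nabla^2\phi(\wh x)$ has trace at most $\eta\ell$. So at most $\ell$ of its eigenvalues exceed $\eta$. Also $\rank J\le q$. By \eqref{eq:kkt}, $u^\top H_{\wh\lambda}u\ge-\eta\|u\|^2$ on a subspace of codimension at most $q+\ell$. Hence $H_\lambda$ has at most $q+\ell\le2\ell$ eigenvalues below $-2\eta$.

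\textbf{Step 5: few eigenvalues lie in $[-2\eta,2\eta]$.}
Fix any $\lambda'\in\mathcal N$. Let $F$ be the span of the eigenvectors of $H_{\lambda'}$ with eigenvalue in $[-2\eta,2\eta]$, and suppose that $\dim F\ge\ell$. A subscript $F$ denotes orthogonal projection onto $F$. The set
\begin{align*}
\mathcal K_{\lambda'}:=\{-(b_{\lambda'}+\kappa\nabla\phi(x))_F:x\in\R^D\}
\end{align*}
does not depend on $g$. We show that $g_F$ is very likely to be far from it. Consider the three events
\begin{align*}
\langle b_{\lambda'},g_F\rangle\ge0,\qquad\|g_F\|^2\ge\ell/2,\qquad\|M(g_F)\|\le8\sigma\sqrt{2p}.
\end{align*}
The first has probability at least $1/2$. The second fails with probability at most $1/8$, by Chebyshev's inequality. So does the third, since $\E\|M(g_F)\|\le\E\|M(g)\|\le\sigma\sqrt{2p}$ by Jensen's inequality and Fact~\ref{fac:gauss}(a). When all three hold, \eqref{eq:phi} shows that every $y\in\mathcal K_{\lambda'}$ satisfies
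\begin{align*}
\langle g_F-y,g_F\rangle\ge\|g_F\|^2-480\sqrt{2p}\,\sigma w/\delta\ge\|g_F\|^2/2.
\end{align*}
Thus $\dist(g_F,\mathcal K_{\lambda'})\ge\sqrt\ell/3$ with probability at least $1/4$. This distance is a $1$-Lipschitz function of $g$, so Fact~\ref{fac:gauss}(c) gives
\begin{align*}
\Pr[\dist(g_F,\mathcal K_{\lambda'})\le\sqrt\ell/6]\le4e^{-\ell/144}.
\end{align*}
By a union bound, with probability at least $0.99$ the distance exceeds $\sqrt\ell/6$ for every $\lambda'\in\mathcal N$ with $\dim F\ge\ell$.

Now take $\lambda'=\lambda$. Project $\nabla\Theta_\lambda(\wh x)=\kappa\nabla\phi(\wh x)+g+H_\lambda\wh x+b_\lambda$ onto $F$. We have $\|(H_\lambda\wh x)_F\|\le4\eta\rho$, so \eqref{eq:near} gives
\begin{align*}
\dist(g_F,\mathcal K_\lambda)\le5\eta\rho=\frac{300p}{\ell}\cdot\frac{\sigma w}{\delta}\cdot\frac{\sigma\rho}{\delta}\le\frac{300p\mu^{3/2}}{\ell}\le\frac{\sqrt\ell}{6}.
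\end{align*}
Therefore $\dim F<\ell$. Together with Step 4, this gives $\dim W_\lambda\le3\ell$.

\textbf{Step 6: recovery.}
The algorithm thus considers $\lambda$. For some net point $z$, the space $z+W_\lambda^\perp$ contains a point $x'$ with $\|x'-\wh x\|\le\nu$. By \eqref{eq:near}, $\|\nabla\Theta_\lambda(x')\|\le P^{O(1)}\nu$. By strong convexity, the minimizer on this space is within $P^{O(1)}\nu/\eta$ of $x'$. In particular its norm is at most $3\rho$. So the listed point $x$ satisfies $\|x-\wh x\|\le(P\ell)^{O(1)}\nu$, with an exponent that does not depend on $c_1$ or $c_2$. The maps $Q$ and $M$ are $P^{O(1)}$-Lipschitz on the ball of radius $4\rho$. The conclusion follows from \eqref{eq:phi}, \eqref{eq:xhat} and the choice of $c_1$.
\end{proof}

\section{Solving Small Problems}\label{sec:small}

The goal of this section is the following statement.

\begin{theorem}\label{thm:small}
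Let $A$ have side lengths $\poly$, cut ranks at most $R=O(r\epsilon^{-2}\log(d/\epsilon))$, and $\OPT(A)\le1$. With probability at least $0.95$, one can find the factors of $B\in\cC$ with $\|A-B\|_F^2\le\OPT(A)+O(\epsilon)$, in time $\exp(O(\mathcal T\log^2(dk/\epsilon)))$.
\end{theorem}

\subsection{Listing the Cores}

Fix an integer $m$ with $r\le m\le\poly$. Put $h=3m$ and $N=R+h+r$. Rotate each mode, and delete or add zero slices, so that $A\in(\R^N)^{\otimes d}$ and every $A_{(j)}A_{(j)}^\top$ is diagonal with nonincreasing entries. By Fact~\ref{fac:cycle}, this preserves $\OPT$, and solutions map back with no increase in error.

The first $h$ coordinates of a mode form its head. For a tensor $T$, let $T^\circ$ keep the entries with all indices in the head and set the others to zero. We identify such tensors across different side lengths. Let $\tail_j(T)$ be $T_{(j)}$ with its first $h$ rows removed. Put
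\begin{align*}
a:=A-A^\circ,\qquad\Sigma_j:=\big(\tail_j(A)\tail_j(A)^\top+N^{-2}I\big)^{1/2}.
\end{align*}
Since $\sum_{i>r}\sigma_i(A_{(j)})^2\le1$, we have $\|\tail_j(A)\|_F^2\le1$ and $\|\tail_j(A)\|^2\le1/m$. Therefore
\begin{align}\label{eq:sigma}
\|a\|_F^2\le d,\qquad\|\Sigma_j\|_F^2\le2,\qquad\|\Sigma_j\|^2\le2/m.
\end{align}
Let $B^*$ be a closest point to $A$ in $\ov\cC$. The tensor $a$ is within distance $1$ of $B^*-(B^*)^\circ$, whose cut ranks are at most $2r$. Hence
\begin{align}\label{eq:bond}
\sigma_{h+1}(a_{[j]})^2\le1/m.
\end{align}
Also $\rank a_{[j]}\le2R$. For $X=(X_1,\dots,X_d)$ with $X_j\in\R^{(N-h)\times r}$, write
\begin{align*}
K_j:=I_h\oplus X_j\in\R^{N\times(h+r)},\qquad K(X):=K_1\otimes\cdots\otimes K_d.
\end{align*}

\begin{definition}[Good core]\label{def:good}
A core is a tensor $G\in\cC$ of side length $h+r$. For a core, put
\begin{align*}
b:=G-G^\circ,\qquad\Gamma_j:=\big(\tail_j(G)\tail_j(G)^\top+N^{-2}I\big)^{1/2}.
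\end{align*}
The core is good, with witness $X^*$, if every $X_j^*$ has orthonormal columns and
\begin{align*}
\|A-K(X^*)G\|_F^2\le\OPT(A)+3\epsilon,\qquad\|b\|_F\le2\sqrt d,\qquad\|\Sigma_j^{-1}X_j^*\Gamma_j\|_F^2\le5r\quad(j\in[d]).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:cores}
In time $\exp(O(drm\log(dk/\epsilon)))$, one can list cores, with their factors, so that with probability at least $0.98$ one of them is good.
\end{lemma}

\begin{proof}
Let $\Pi_j$ project onto the row space of $B^*_{(j)}$. Among matrices with rows in this space, $A_{(j)}\Pi_j$ is the unique closest one to $A_{(j)}$. By Fact~\ref{fac:cycle}, it is the flattening of a tensor in $\ov\cC$. Optimality of $B^*$ therefore gives
\begin{align}\label{eq:stationary}
B^*_{(j)}=A_{(j)}\Pi_j,\qquad\rank\Pi_j\le r.
\end{align}
Choose $X_j^*$ with orthonormal columns whose span contains the columns of $\tail_j(B^*)$. Then $G^*:=K(X^*)^\top B^*$ lies in $\ov\cC$, and $B^*=K(X^*)G^*$. We have $\|(G^*)^\circ-A^\circ\|_F\le1$. By \eqref{eq:stationary}, $\|G^*-(G^*)^\circ\|_F^2\le\sum_j\|\tail_j(B^*)\|_F^2\le d$.

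We claim that every core $G$ with $\|G-G^*\|_F\le\zeta:=\epsilon/N$ is good. The first two conditions follow from the triangle inequality. For the third, \eqref{eq:stationary} and $\|\Sigma_j^{-1}\tail_j(A)\|\le1$ give
\begin{align*}
\|\Sigma_j^{-1}X_j^*\tail_j(G^*)\|_F=\|\Sigma_j^{-1}\tail_j(A)\Pi_j\|_F\le\sqrt r.
\end{align*}
Since $\|\Sigma_j^{-1}\|\le N$,
\begin{align*}
\|\Sigma_j^{-1}X_j^*\Gamma_j\|_F^2=\|\Sigma_j^{-1}X_j^*\tail_j(G)\|_F^2+N^{-2}\|\Sigma_j^{-1}X_j^*\|_F^2\le(\sqrt r+1)^2+r\le5r.
\end{align*}

To find such a core, draw $\Psi$ with $t=\poly$ rows as in Fact~\ref{fac:rip}. By Markov's inequality, with probability at least $0.98$ we have both the conclusion of that fact and $\|\Psi(G^*-A^\circ)\|\le20\sqrt d$. Regard the $d(h+r)r$ entries of the factors of $G$ as variables. Put $\zeta'=\zeta/(4\sqrt t)$, and apply Fact~\ref{fac:bpr} to the polynomials
\begin{align*}
(\Psi(G-A^\circ))_i-z\zeta',\qquad i\in[t],\quad z\in\mathbb Z,\quad|z\zeta'|\le22\sqrt d.
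\end{align*}
There are $\poly$ of them, and they have degree $d$. So we obtain one core for each realizable sign vector within the stated time.

Since $G^*\in\ov\cC$, some core $G'$ has $\|\Psi(G'-G^*)\|\le\zeta/4$. The listed core $G$ with the same sign vector as $G'$ has $\|\Psi(G-G')\|\le\zeta'\sqrt t=\zeta/4$. The cut ranks of $G-G^*$ are at most $2r$, so $\|G-G^*\|_F\le2\|\Psi(G-G^*)\|\le\zeta$.
\end{proof}

\subsection{The Alignment Problem}

Discard the cores with $\|b\|_F>2\sqrt d$, and fix one of the others. Define
\begin{align*}
f(X):=\langle a,K(X)b\rangle.
\end{align*}
If all $X_j$ are contractions, then $\|K(X)G\|_F\le\|G\|_F$, and so
\begin{align}\label{eq:sound}
\|A-K(X)G\|_F^2\le\|A\|_F^2+\|G\|_F^2-2\langle A^\circ,G^\circ\rangle-2f(X).
\end{align}
Equality holds when the $X_j$ have orthonormal columns. For a good core, it therefore suffices to find contractions with $f(X)\ge f(X^*)-O(\epsilon)$. We may assume $a,b\ne0$. Note that $\|a\|_F\|b\|_F\le2d$, however large $A$ is. For the rest of the section, set
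\begin{align*}
\delta:=\epsilon/(dr),\qquad\xi:=\delta^2.
\end{align*}

For $0\le j\le d$, take compact singular value decompositions, with singular values in nonincreasing order,
\begin{align*}
a_{[j]}=E_jS_jV_j^\top,\qquad b_{[j]}=F_jT_jW_j^\top,\qquad E_0=F_0=V_d=W_d=1.
\end{align*}
The matrices $S_j$ and $T_j$ have dimensions at most $2R$ and $2r$. Define
\begin{align*}
\Phi_j(L,K):=E_j^\top\big((E_{j-1}LF_{j-1}^\top)\otimes K\big)F_j,\qquad\mathcal R_j:=V_j^\top(K_{j+1}\otimes\cdots\otimes K_d)W_j.
\end{align*}
The map $\Phi_j$ is bilinear, and $\|\Phi_j(L,K)\|\le\|L\|\|K\|$. For every $L$,
\begin{align*}
\langle\Phi_j(L,K_j),S_j\mathcal R_jT_j\rangle=\langle L,S_{j-1}\mathcal R_{j-1}T_{j-1}\rangle,
\end{align*}
because both sides equal $\langle a,((E_{j-1}LF_{j-1}^\top)\otimes K_j\otimes\cdots\otimes K_d)b\rangle$.

Let $L_0=1$, and let $L_j$ be an arbitrary matrix of size $\rank a_{[j]}\times\rank b_{[j]}$ for $j\in[d]$. In particular $L_d$ is a scalar. Telescoping the last identity gives
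\begin{align}\label{eq:tele}
f(X)=\|a\|_F\|b\|_F\,L_d-\sum_{j=1}^d\langle\Delta_j,S_j\mathcal R_jT_j\rangle,\qquad\Delta_j:=L_j-\Phi_j(L_{j-1},K_j).
\end{align}
The \emph{states} of $X$ are the matrices $L_j$ for which all $\Delta_j$ vanish. They are contractions if the $X_j$ are.

\subsection{Alignment for Large Order}

\begin{lemma}\label{lem:dp}
In time $\poly^d\cdot\exp(O(rN\log(dk/\epsilon)))$, one can find contractions $X$ that maximize $f$ over all tuples of contractions up to additive error $O(\epsilon)$.
\end{lemma}

\begin{proof}
For each $X_j$ and each $L_j$, take a $\xi$-net of the contractions in the spectral norm, itself consisting of contractions. Each net has size $\poly^{O(rN)}$. Start from $L_0=1$. For each reachable net point $L$ at level $j-1$ and each net point $X_j$, round $\Phi_j(L,K_j)$ to the net at level $j$ and mark the result as reachable. Store one predecessor for each reachable point. Return the tuple $X$ stored for the largest reachable value at level $d$.

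Since $\|\Phi_j(L,K)\|\le\|L\|\|K\|$, the rounding errors add up along a path. Rounding an optimal tuple gives a path whose final value is within $2d\xi$ of that tuple's last state. The last state of the returned tuple is within $d\xi$ of its stored final value. By \eqref{eq:tele}, the loss is at most $6d^2\xi=O(\epsilon)$.
\end{proof}

\subsection{Alignment for Large Rank}

For a matrix $L$, let $L^\up$ keep its first $h$ rows and set the others to zero. Put $L^\dn=L-L^\up$. The next lemma shows that the part of $\Phi_j$ with three tail indices is controlled by a matrix series of small variance.

\begin{lemma}\label{lem:series}
For each $j\in[d]$, one can compute a seminorm $|\cdot|_j$ whose square is a quadratic form, and a linear map $M_j(U)=\sum_{i,c}U_{ic}M_{j,ic}$ from $\R^{(N-h)\times r}$ to matrices of dimensions $\poly$, such that:
\begin{itemize}
\item[(a)] $\sum_{i,c}M_{j,ic}M_{j,ic}^\top\preceq I/m$ and $\sum_{i,c}M_{j,ic}^\top M_{j,ic}\preceq I/m$.
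\item[(b)] $|\Phi_j(L^\dn,0\oplus U\Gamma_j^{-1})|_j\le\sqrt{3r}\,\|M_j(U)\|\,\|L\|$ for all $L$ and $U$.
\item[(c)] $|\langle Y^\dn,S_j\mathcal RT_j\rangle|\le\sqrt{3r}\,|Y|_j\,\|\mathcal R\|$ and $|Y|_j\le2d\|Y\|$ for all $Y$ and $\mathcal R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a^i$ be the matrix obtained from $a$ by fixing index $j$ to $i$, with the earlier modes as rows and the later modes as columns. Define $b^c$ in the same way. Put $a_i=E_{j-1}^\top a^iV_j$ and $b_c=F_{j-1}^\top b^cW_j$. From $S_jE_j^\top=V_j^\top a_{[j]}^\top$ and $F_jT_j=b_{[j]}W_j$, we get
\begin{align}\label{eq:slices}
S_j\Phi_j(L,K)T_j=\sum_{i,c}K_{ic}\,a_i^\top Lb_c.
\end{align}
Moreover,
\begin{align*}
\sum_ia_ia_i^\top\preceq E_{j-1}^\top a_{[j-1]}a_{[j-1]}^\top E_{j-1}=S_{j-1}^2,\qquad\sum_ia_i^\top a_i\preceq V_j^\top a_{[j]}^\top a_{[j]}V_j=S_j^2.
\end{align*}
For $i\in[N-h]$, let $\wt a_i$ be $a_{h+i}$ with its first $h$ rows and first $h$ columns set to zero. By \eqref{eq:bond}, both $\sum_i\wt a_i\wt a_i^\top$ and $\sum_i\wt a_i^\top\wt a_i$ are at most $I/m$.

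For $c\in[r]$, let $\ov b_c=\sum_{c'}(\Gamma_j^{-1})_{cc'}b_{h+c'}$. Since $\tail_j(b)=\tail_j(G)$, we have $\sum_c\|\ov b_c\|_F^2\le\|\Gamma_j^{-1}\tail_j(G)\|_F^2\le r$. Define
\begin{align*}
\Omega=\Big(I+\sum_c\ov b_c\ov b_c^\top\Big)^{1/2},\qquad\Omega'=\Big(I+\sum_c\ov b_c^\top\ov b_c\Big)^{1/2},\qquad\wt b_c=\Omega^{-1}\ov b_c\Omega'^{-1}.
\end{align*}
Then $\|\Omega\|_F^2,\|\Omega'\|_F^2\le3r$. Since $\Omega,\Omega'\succeq I$, both $\sum_c\wt b_c\wt b_c^\top$ and $\sum_c\wt b_c^\top\wt b_c$ are at most $I$.

Let $M_{j,ic}=(\wt a_i\otimes\wt b_c)^\top$, the matrix of the map $Y\mapsto\wt a_i^\top Y\wt b_c$. The sums in (a) factor as Kronecker products, which proves (a). Define
\begin{align*}
|Y|_j:=\|S_jY^\dn T_j\Omega'^{-1}\|_F.
\end{align*}
By \eqref{eq:slices}, the left side of (b) equals $\|\sum_{i,c}U_{ic}\wt a_i^\top(L\Omega)\wt b_c\|_F$. This is at most $\|M_j(U)\|\|L\Omega\|_F$, which proves (b). For (c), use
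\begin{align*}
\langle Y^\dn,S_j\mathcal RT_j\rangle=\langle S_jY^\dn T_j\Omega'^{-1},\mathcal R\Omega'\rangle,\qquad|Y|_j\le\|S_jYT_j\|_F\le\|a\|_F\|b\|_F\|Y\|.
\end{align*}
This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:align}
Let $m\ge(dr/\epsilon)^{2/3}$. There is an algorithm that takes a core and outputs contractions $X$ in time $\exp(O(drm\log^2(dk/\epsilon)))$. If the core is good with witness $X^*$, then $f(X)\ge f(X^*)-O(\epsilon)$ with probability at least $0.97$.
\end{lemma}

\begin{proof}
We construct instances of Theorem~\ref{thm:quad}.

\textbf{Variables.}
Write $X_j=U_j\Gamma_j^{-1}$, and treat $L_1,\dots,L_d$ as further independent variables. Let
\begin{align*}
x=(U_1,\dots,U_d,L_1/N,\dots,L_d/N)\in\R^D,\qquad D\le\poly.
\end{align*}
Let $x^*$ correspond to $X^*$ and its states $L_j^*$. Define
\begin{align*}
Q_1(x):=\frac1{7dr}\sum_{j=1}^d\big(\|\Sigma_j^{-1}U_j\|_F^2+\|L_j\|_F^2\big).
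\end{align*}
The core is good and $\|L_j^*\|_F^2\le2r$, so $Q_1(x^*)\le1$. The associated matrix $\cE$ multiplies $U_j$ by $\sqrt{7dr}\,\Sigma_j$. It multiplies each of the other coordinates, of which there are at most $4dRr$, by $\sqrt{7dr}/N$. By \eqref{eq:sigma},
\begin{align*}
\rho^2=O(dr/m),\qquad w=O(dr).
\end{align*}
Let $M(x)$ be the direct sum over $j$ of the symmetric matrices $\left(\begin{smallmatrix}0&M_j(U_j)\\M_j(U_j)^\top&0\end{smallmatrix}\right)$. Then $\|M(x)\|=\max_j\|M_j(U_j)\|$, and Lemma~\ref{lem:series}(a) allows $\sigma=m^{-1/2}$. The assumption on $m$ gives
\begin{align}\label{eq:mu}
\Big(\frac{\sigma\rho}{\delta}\Big)^2+\frac{\sigma w}{\delta}=O\Big(\frac{(dr)^3}{m^2\epsilon^2}+\frac{(dr)^2}{\epsilon\sqrt m}\Big)=O(drm).
\end{align}

\textbf{Guesses.}
Let $n'$ be the dimension of $M(x)$, and put $s=\delta/(4\sigma\sqrt{2\ln(2n')})$. By Fact~\ref{fac:gauss}(a) and Markov's inequality, the symmetric set
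\begin{align*}
\mathcal A=\{u:\|M(u)\|\le\delta,\ \|u\|\le2s\sqrt D\}
\end{align*}
has probability at least $1/2$ under $N(0,s^2I)$. We have $\|x^*\|\le\rho$. By Fact~\ref{fac:gauss}(b), a sample $x^0\sim N(0,s^2I)$ lies in $x^*+\mathcal A$ with probability at least $\frac12e^{-\rho^2/(2s^2)}$. By \eqref{eq:mu}, $\exp(O(drm\log(dk/\epsilon)))$ samples contain such a point with probability at least $0.99$. We discard all samples of norm above $\rho+2s\sqrt D$.

We also enumerate matrices $Z_1,\dots,Z_{d-1}$ from a grid, so that for one choice $\|Z_j-(L_j^*)^\up\|_F\le\xi$ for all $j$. There are $O(drm)$ entries to guess, each in $[-1,1]$. Put $Z_0=1$.

For the analysis, fix correct guesses. Let $U_j^0$ be the corresponding block of $x^0$, and define
\begin{align*}
K_j^0:=I_h\oplus U_j^0\Gamma_j^{-1},\qquad\wt\Delta_j:=L_j-\Phi_j(Z_{j-1},K_j)-\Phi_j(L_{j-1}^\dn,K_j^0).
\end{align*}
Unlike $\Delta_j$, the matrix $\wt\Delta_j$ is an affine function of $x$.

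\textbf{Equations.}
Let $Q$ consist of $Q_1$ and, for each $j\in[d]$:
\begin{itemize}
\item the entries of $X_j^\top X_j$ and $L_j^\top L_j$;
\item the entries in the first $h$ rows of $L_j$ and of $\Delta_j$;
\item the single polynomial $|\wt\Delta_j|_j^2$.
\end{itemize}
These are $q=O(drm)$ polynomials of degree at most two. Since $\|\Gamma_j^{-1}\|,\|\Sigma_j^{-1}\|\le N$ and $|Y|_j\le2d\|Y\|$, their coefficients are bounded by $\poly$. So Theorem~\ref{thm:quad} applies with $P=\poly$ and, by \eqref{eq:mu}, with $\mu=O(drm)$. With probability at least $0.98$, its list contains $x$ such that $\|Q(x)-Q(x^*)\|\le\xi$ and $\|M(x-x^0)\|\le4\delta$.

\textbf{Correctness.}
At both $x$ and $x^*$, we have
\begin{align*}
\|K_j\|,\|L_j\|\le1+\xi,\qquad\|L_{j-1}^\up-Z_{j-1}\|\le2\xi,\qquad\|M_j(U_j-U_j^0)\|\le4\delta.
\end{align*}
By bilinearity,
\begin{align*}
\wt\Delta_j-\Delta_j=\Phi_j(L_{j-1}^\up-Z_{j-1},K_j)+\Phi_j\big(L_{j-1}^\dn,0\oplus(U_j-U_j^0)\Gamma_j^{-1}\big).
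\end{align*}
Parts (b) and (c) of Lemma~\ref{lem:series} show that, at both points,
\begin{align*}
|\wt\Delta_j-\Delta_j|_j=O(d\xi+\sqrt r\delta)=O(\sqrt r\delta).
\end{align*}
At $x^*$ we have $\Delta_j=0$, and therefore $|\wt\Delta_j|_j^2=O(r\delta^2)$. This polynomial is a coordinate of $Q$, and $\xi=\delta^2$, so the same bound holds at $x$. Hence $|\Delta_j|_j=O(\sqrt r\delta)$ at $x$.

The other coordinates of $Q$ give $\|\Delta_j^\up\|_F\le\xi$ and $|L_d-L_d^*|\le\xi$ at $x$. Also $\|\mathcal R_j\|\le(1+\xi)^d\le2$, so $\|S_j\mathcal R_jT_j\|_F\le4d$. Splitting $\Delta_j=\Delta_j^\up+\Delta_j^\dn$ and using Lemma~\ref{lem:series}(c), we get
\begin{align*}
|\langle\Delta_j,S_j\mathcal R_jT_j\rangle|=O(d\xi+r\delta).
\end{align*}
Applying \eqref{eq:tele} at $x$ and at $x^*$ now gives $|f(X)-f(X^*)|=O(d^2\xi+dr\delta)=O(\epsilon)$.

Finally, divide each $X_j$ by $\max\{1,\|X_j\|\}$. This changes $K(X)$ by $O(d\xi)$ in norm, and $f$ by $O(d^2\xi)$. The algorithm does so for every listed point of every guess, and returns the tuple with the largest value of $f$. The time bound is the number of guesses times the cost of building and solving one instance.
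\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
List cores by Lemma~\ref{lem:cores} and align each of them. Return the tensor $K(X)G\in\cC$ closest to $A$. Its factors are obtained by applying $K_j$ to the factors of $G$. By Definition~\ref{def:good} and \eqref{eq:sound}, its squared error is $\OPT(A)+O(\epsilon)$ with probability at least $0.95$.

There are two ways to choose $m$ and the alignment routine. Up to a factor $O(\log^2(dk/\epsilon))$, they give the following exponents.
\begin{itemize}
\item With $m=r$ and Lemma~\ref{lem:dp}, the exponent is $dr^2+r^2/\epsilon^2$.
\item With $m=\max\{r,\lceil(dr/\epsilon)^{2/3}\rceil\}$ and Lemma~\ref{lem:align}, it is $dr^2+(dr)^{5/3}/\epsilon^{2/3}$.
\end{itemize}
The smaller of the two is $\mathcal T$.
\end{proof}

\section{Tensor Cycle Rank}\label{sec:main}

We now combine the reductions with Theorem~\ref{thm:small}.

\begin{algorithm}[ht]
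\caption{Cycle rank approximation of a tensor of order $d$}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{CycleRankApprox}{$A,k,\epsilon$}
\State Compute $Y$, $C$ and $\omega$.\label{line:sketch} \Comment{Lemma~\ref{lem:sketch}}
\If{$\omega=0$}
\State Find $B$ for $C$ by the polynomial system solver.\label{line:direct} \Comment{Fact~\ref{fac:bpr}}
\Else
\State Compute $\wh C$.\label{line:trunc} \Comment{Lemma~\ref{lem:trunc}}
\State Compute $v$ with $\OPT(\wh C)\le v\le(d+1)\OPT(\wh C)$.\label{line:scale}
\For{$i=0,\dots,\lceil\log_2(d+1)\rceil$}
\State $\tau\gets2^{-i}(v+\omega)$.
\State Approximate $\wh C/\sqrt\tau$ and multiply the result by $\sqrt\tau$.\label{line:small} \Comment{Theorem~\ref{thm:small}}
\EndFor
\State Let $B$ be the result closest to $\wh C$.
\EndIf
\State \Return the factors of $YB$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cycle rank, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
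Let $d\ge3$, $k\ge1$, $\epsilon\in(0,1)$ and $A\in(\R^n)^{\otimes d}$, and let $\mathcal T$ be as in \eqref{eq:T}. There is an algorithm with running time
\begin{align*}
O(d\cdot\nnz(A))+n\poly(d,k,1/\epsilon)+\exp\big(O(\mathcal T\log^2(dk/\epsilon))\big)
\end{align*}
that outputs factors $U^{(1)},\dots,U^{(d)}\in\R^{n\times k\times k}$ of a tensor $\wh A\in\cC$. With probability at least $9/10$:
\begin{itemize}
\item If $\OPT(A)>0$ or $A\in\cC$, then $\|A-\wh A\|_F^2\le(1+\epsilon)\OPT(A)$.
\item Otherwise $A\in\ov\cC\setminus\cC$, and no tensor in $\cC$ meets that bound. In this case $\|A-\wh A\|_F^2\le\gamma$, for any prescribed $\gamma>0$. The running time does not depend on $\gamma$.
\end{itemize}
Moreover $\mathcal T\le2dk^4+\epsilon^{-14}$, and $\mathcal T=O(k^4+\epsilon^{-4})$ for every fixed $d$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main}, and condition on the conclusions of Lemma~\ref{lem:sketch}.

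Suppose that $\omega=0$. Then $A=YC$, the side lengths of $C$ are at most $r$, and $\OPT(C)=\OPT(A)$. The squared error is a polynomial of degree $2d$ in at most $dr^2$ factor entries. By Fact~\ref{fac:bpr}, we compute its infimum and search for factors with squared error at most $(1+\epsilon)\OPT(C)$. If none exist, then $A\in\ov\cC\setminus\cC$, and we search with the threshold $\gamma$ instead.

Suppose now that $\omega>0$, so that $\OPT(A)>0$. For Line~\ref{line:scale}, let $P$ project every mode onto the top $r$ left singular vectors of the corresponding flattening of $\wh C$. Put
\begin{align*}
v:=\|\wh C-P\wh C\|_F^2+\OPT(P\wh C).
\end{align*}
This is the infimum of $\|\wh C-B\|_F^2$ over those $B\in\cC$ that lie in the range of $P$. Hence $v\ge\OPT(\wh C)$, and Fact~\ref{fac:bpr} computes $v$ with at most $dr^2$ variables. The first summand is at most $d\cdot\OPT(\wh C)$ and the second is at most $\OPT(\wh C)$, as required.

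One of the scales therefore satisfies $\OPT(\wh C)+\omega\le\tau\le2(\OPT(\wh C)+\omega)$. Theorem~\ref{thm:small} applies at this scale. With probability at least $0.95$,
\begin{align*}
\|\wh C-B\|_F^2\le(1+O(\epsilon))\OPT(\wh C)+O(\epsilon\omega).
\end{align*}
Add $\|C-\wh C\|_F^2$ to both sides and apply Lemma~\ref{lem:trunc}. This gives
\begin{align*}
\|C-B\|_F^2\le(1+O(\epsilon))\OPT(C)+O(\epsilon\omega).
\end{align*}
By Lemma~\ref{lem:sketch}, the quantities $\omega$, $\|E\|_F^2$ and $\OPT(Y^\top A)$ are all $O(\OPT(A))$, and $\|C-Y^\top A\|_F\le\epsilon\|E\|_F$. So replacing $C$ by $Y^\top A$ changes each side of the last inequality by $O(\epsilon)\OPT(A)$. We conclude that
\begin{align*}
\|A-YB\|_F^2&=\|E\|_F^2+\|Y^\top A-B\|_F^2\\
&\le\|E\|_F^2+\OPT(Y^\top A)+O(\epsilon)\OPT(A)\\
&\le(1+O(\epsilon))\OPT(A).
\end{align*}
The total failure probability is below $1/10$. Dividing $\epsilon$ by a constant gives the stated error.

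\paragraph{Time complexity.}
\begin{itemize}
\item Line~\ref{line:sketch} and the output step take $O(d\cdot\nnz(A))+n\cdot\poly+\poly^d$.
\item Line~\ref{line:trunc} and the comparison of results take $\poly^d$.
\item Lines~\ref{line:direct} and~\ref{line:scale} take $\poly^d+d^{O(dk^4)}$.
\item Line~\ref{line:small} runs $O(\log d)$ times. Each run takes $\exp(O(\mathcal T\log^2(dk/\epsilon)))$, and we abort a run at a wrong scale if it exceeds this bound.
\end{itemize}

\paragraph{Separating the parameters.}
If $\epsilon\ge d^{-1/2}$, the first entry of the minimum in \eqref{eq:T} is at most $dk^4$. If $\epsilon\ge d/k$, the second entry is. In the remaining case, $d<\epsilon^{-2}$ and $k<d/\epsilon<\epsilon^{-3}$. The first entry is then at most $\epsilon^{-14}$. For fixed $d$, the second entry is then $O(\epsilon^{-10/3}\cdot\epsilon^{-2/3})=O(\epsilon^{-4})$. This proves the bounds on $\mathcal T$. The separated form in Theorem~\ref{thm:informal} follows by keeping the larger of the two terms in each bound.
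\end{proof}

\begin{remark}[Classical rank]
The proof uses only two properties of $\cC$: Fact~\ref{fac:cycle}, and that its members are given by a multilinear map of $d$ factor matrices with $r$ columns each, on which maps of the modes act directly. Tensors of classical (CP) rank at most $k$ have both properties with $r=k$. So Theorem~\ref{thm:main} also holds for them, with $\mathcal T=dk^2+\min\{k^2/\epsilon^2,(dk)^{5/3}/\epsilon^{2/3}\}$. For $d=3$ this replaces the term $\exp(O(k^2/\epsilon))$ of \cite{swz19} by
\begin{align*}
\exp(\wt O(k^2+k^{5/3}/\epsilon^{2/3}))\le\exp(\wt O(k^2))+\exp(\wt O(\epsilon^{-4})).
\end{align*}
\end{remark}

\end{document}
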